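\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kde}{\mathrm{kde}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\rdet}{\operatorname{rdet}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The Optimal Coreset Exponent of a Radial Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal exponents for coresets of high-dimensional kernel density estimates, for every radial kernel $K(x,y)=f(\|x-y\|^2)$ that satisfies mild regularity conditions. The kernel need not be positive definite. The answer depends on a single number: the supremum $\omega\in[0,\pi/2]$ of the half-angles of the complex sectors on which $f$ is bounded and holomorphic. There is a universal function $E(\omega)$, decreasing continuously from $2$ to $1$, such that error $\eps$ in dimension $d\le 1/\eps^2$ is achieved with $d^{1-E(\omega)/2}/\eps^{E(\omega)+o(1)}$ points. Both exponents are optimal once $d\gg\log(1/\eps)$. In particular the near-linear size $\sqrt d/\eps^{1+o(1)}$, known for positive definite kernels, is achievable exactly when $\omega=\pi/2$, and every exponent between $1$ and $2$ occurs. We identify $E(\omega)$ as the critical exponent of a Schatten norm inequality for complex Gaussians and bound it explicitly from both sides. For example, the kernel $1/(1+\|x-y\|^4)$ has exponent $1$, while $\exp(-\|x-y\|^4)$ has an exponent between $1.10$ and $1.18$.
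\end{abstract}

\section{Introduction}

A kernel density estimate turns a finite data set into a function on the ambient space, and is a basic tool of non-parametric statistics~\cite{Sil86}. For a set $P\subset\R^d$ of $n$ points and a kernel $K$, it is the function $\kde_P(y)=\frac1n\sum_{p\in P}K(p,y)$. Storing or evaluating it requires all of $P$, so one looks for a small subset $Q\subset P$ with
\[
\|\kde_P-\kde_Q\|_\infty=\sup_{y\in\R^d}|\kde_P(y)-\kde_Q(y)|\le\eps .
\]
Such a subset is an \emph{$\eps$-KDE coreset}. Let $\size_K(\eps,d)$ be the least $k$ such that every finite $P\subset\R^d$ has one with at most $k$ points. We allow repeated points. Our kernels are uniformly continuous, so repetitions can be removed by an arbitrarily small perturbation.

Two rates are familiar in high dimension. Random sampling uses about $1/\eps^2$ points. For positive definite kernels, Phillips and Tai~\cite{PT} showed that about $\sqrt d/\eps$ points are sufficient and necessary. This leaves open which property of a kernel is really responsible for the smaller size, and what happens to kernels that lack it. We answer both questions for radial kernels.

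\subsection{Background on Kernels and Matrix Norms}

\paragraph{Radial kernels.}
A kernel is \emph{radial} if $K(x,y)=f(\|x-y\|^2)$ for a \emph{profile} $f:[0,\infty)\to\R$, which is the same in all dimensions. We call $K$ \emph{regular} if $f\not\equiv0$ and there are constants $C$ and $a\in(0,1]$ such that, for all $z,z'>0$,
\begin{equation}\label{eq:reg}
|f(z)-f(0)|\le Cz^a,\qquad |f(z)|\le Cz^{-a},\qquad |f(z)-f(z')|\le C|\ln(z/z')| .
\end{equation}
The last condition says that $zf'(z)$ is bounded. All kernels in this paper are regular. Examples include the Gaussian, Laplace, triangle, Epanechnikov and sinc kernels. We will often use
\[
g(z)=f(z)-f(0)e^{-z},\qquad\text{which satisfies}\quad |g(z)|=O(\min\{z,1/z\}^a).
\]
Implied constants may depend on $K$ and on fixed exponents and angles, but never on $n$, $d$ or $\eps$. We assume $\eps\le1/2$.

\paragraph{The angle of a kernel.}
The \emph{angle} $\omega_K$ is the supremum of those $\omega\in(0,\pi/2]$ for which $f$ extends from $(0,\infty)$ to a bounded holomorphic function on the sector $\{z\ne0:|\arg z|<\omega\}$. If there is no such $\omega$, then $\omega_K=0$. The angle does not depend on the bandwidth. By Schoenberg's theorem~\cite{Sch38}, $K$ is positive definite in every dimension exactly when $f$ is a nonnegative mixture of the functions $e^{-tz}$, $t\ge0$. Such kernels have angle $\pi/2$. So do many others.

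\paragraph{Matrix norms.}
Let $\|X\|_{S_r}$ be the Schatten norm, that is, the $\ell_r$ norm of the singular values of $X$. Let $D_u$ be the diagonal matrix with diagonal $u$, and let $\circ$ be the entrywise product. For a complex matrix $A$ and $1\le r\le2$ define
\[
\|A\|_{(r)}=\max_{\|u\|_2=\|v\|_2=1}\|D_uAD_v\|_{S_r}.
\]
Throughout the paper $\theta=1-1/r\in[0,1/2]$. The norm $\|A\|_{(2)}$ is the largest modulus of an entry. The norm $\|A\|_{(1)}$ is the factorization norm $\gamma_2(A)$. This is the least $\lambda$ such that $A=BC$, where the rows of $B$ have length at most $\lambda$ and the columns of $C$ have length at most $1$. The factors can be taken real when $A$ is real. It is also the norm of the map $X\mapsto A\circ X$ on $S_1$. It is submultiplicative under $\circ$ and multiplicative under $\otimes$; see~\cite{Pau,LSS}. If $A$ has $n$ columns, H\"older's inequality gives
\begin{equation}\label{eq:holder}
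\gamma_2(A)\le n^{\theta}\|A\|_{(r)} .
\end{equation}
The three lines theorem holds for Schatten norms~\cite{Simon}. It states that a bounded holomorphic matrix function on a closed strip, with norm at most $1$ in $S_{r_0}$ on one edge and in $S_{r_1}$ on the other, has norm at most $1$ in $S_r$ on each intermediate line, where $1/r$ varies linearly across the strip. The corresponding Riesz--Thorin theorem, applied to $X\mapsto W\circ X$ on $S_1$ and $S_2$, gives
\begin{equation}\label{eq:RT}
\|W\circ A\|_{(r)}\le\gamma_2(W)^{1-2\theta}\,\|W\|_{(2)}^{2\theta}\,\|A\|_{(r)} .
\end{equation}

\paragraph{Distance matrices.}
A \emph{distance matrix of dimension $k$} is a matrix $T_{ij}=\|y_i-x_j\|^2$ defined by two finite lists of points of $\R^k$. Rows correspond to queries and columns to data. When the dimension is not mentioned it is arbitrary. By concatenating coordinates, one sees that distance matrices are closed under nonnegative linear combinations, under adding a nonnegative constant, and under the operation $(T\oplus T')_{(i,i'),(j,j')}=T_{ij}+T'_{i'j'}$.

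Functions of a distance matrix, such as $1+T$, $f(T)$ and $e^{-T}$, are always taken \emph{entrywise}. The Gaussian kernel is positive definite, so $\gamma_2(e^{-T})\le1$. For $\re s>0$ we therefore have
\begin{equation}\label{eq:power}
(1+T)^{-s}=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-t}e^{-tT}\,dt
\qquad\text{and}\qquad
\gamma_2\big((1+T)^{-s}\big)\le\frac{\Gamma(\re s)}{|\Gamma(s)|}.
\end{equation}

\paragraph{Discrepancy.}
Our coresets come from repeated halving. In each round we choose a coloring $\chi:P\to\{-1,+1\}$ with small \emph{discrepancy} $\sup_y|\sum_p\chi(p)K(p,y)|$ and keep one color class. The colorings come from the following form of Banaszczyk's theorem~\cite{Ban98}.

\begin{lemma}[Gram--Schmidt walk~\cite{BDGL}]\label{lem:GS}
Given vectors $v_p$, $p\in P$, of length at most $1$, a randomized polynomial time algorithm produces a coloring $\chi$ such that $\Pr[\,|\langle w,\sum_p\chi(p)v_p\rangle|>t\|w\|\,]\le2e^{-ct^2}$ for every vector $w$ and every $t>0$. Here $c>0$ is an absolute constant.
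\end{lemma}

\subsection{Known Results on KDE Coresets}

Table~\ref{tbl:known} lists the earlier bounds closest to ours.

\begin{table}[h]
\centering
\begin{tabular}{r c l}
\hline
Paper & Coreset size & Restrictions\\
\hline
Joshi et al.~\cite{JKPV} & $d/\eps^2$ & radial, non-increasing\\
Lopez-Paz et al.~\cite{LMST} & $1/\eps^2$ & positive definite\\
Phillips~\cite{Phi13} & $(\eps^{-2}\log(1/\eps))^{d/(d+2)}$ & Lipschitz; constant $d$\\
Phillips and Tai~\cite{PT} & $\sqrt{d\log(1/\eps)}/\eps$ & positive definite, Lipschitz, decaying\\
Karnin and Liberty~\cite{KL} & $\sqrt d/\eps$ & analytic; data and queries in a small ball\\
Tai~\cite{Tai} & $1/\eps$ & Gaussian; constant $d$\\
Bozzai and Rothvoss~\cite{BR} & $\sqrt{d\log\log(1/\eps)}/\eps$ & Gaussian or Laplace; bounded data\\
\hline
\end{tabular}
\caption{Asymptotic upper bounds on the size of $\eps$-KDE coresets.}\label{tbl:known}
\end{table}

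\paragraph{Upper bounds.}
The exponent in~\cite{Phi13} tends to $2$ as $d$ grows. Phillips and Tai~\cite{PT} obtained exponent $1$ in all dimensions by observing that the matrices of a normalized positive definite kernel have $\gamma_2$ norm at most $1$. The papers~\cite{Tai,BR} improve the logarithmic factor for particular positive definite kernels. Karnin and Liberty~\cite{KL} use analyticity instead. They sum a Taylor series, which confines the data and the queries to a ball determined by the radius of convergence.

\paragraph{Lower bounds.}
Phillips and Tai~\cite{PT} proved the lower bound $\Omega(\min\{\sqrt d/\eps,1/\eps^2\})$ for a broad class of radial kernels. It does not distinguish one kernel from another. In approximation theory, entropy bounds for ridge functions of finite smoothness give exponents that tend to $2$ with $d$; see~\cite{SX}. Those bounds rely on a singularity of the function. Our lower bounds also apply to entire profiles such as $e^{-z^2}$.

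\subsection{Our Results}

For $0\le\omega\le\pi/2$ let $\zeta_\omega=e^{i(\pi/2-\omega)}=\sin\omega+i\cos\omega$, and define
\begin{equation}\label{eq:E}
E(\omega)=\min\big\{r\in[1,2]\;:\;\|e^{-\zeta_\omega T}\|_{(r)}\le1\text{ for every distance matrix }T\big\}.
\end{equation}
The admissible values of $r$ form a closed interval containing $2$, so the minimum exists. This definition does not involve $K$. Section~\ref{sec:E} shows that $E$ is continuous and strictly decreasing, with $E(0)=2$ and $E(\pi/2)=1$, and that for $\omega<\pi/2$
\begin{equation}\label{eq:Ebounds}
\frac{2}{2-\log_2\big(1+e^{-(\pi-2\omega)\tan\omega}\cos^2\omega\big)}\;\le\;E(\omega)\;\le\;\frac2{1+\sin\omega}.
\end{equation}
In particular $2-E(\omega)=\Theta(\omega)$ and $E(\omega)-1=\Theta((\pi/2-\omega)^2)$.

\begin{theorem}\label{thm:main}
Let $K$ be a regular radial kernel, let $E=E(\omega_K)$, and let $\delta>0$.
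\begin{itemize}
\item[(a)] For all $d\le1/\eps^2$ we have $\size_K(\eps,d)=O(d^{1-E/2}/\eps^{E+\delta})$.
\item[(b)] There are a constant $C$ and arbitrarily small numbers $\eta>0$ such that
\[
\size_K(\eps,d)=\Omega(d^{1-E/2}/\eps^{E-\delta})
\]
whenever $d\ge C\log(1/\eps)$ and $\eta/2\le\eps\sqrt d\le\eta$. The implied constant does not depend on $\eta$.
\end{itemize}
Consequently, for $0\le\gamma<2$ and $d_\eps=\lceil\eps^{-\gamma}\ln^2(1/\eps)\rceil$,
\[
\limsup_{\eps\to0}\frac{\log\size_K(\eps,d_\eps)}{\log(1/\eps)}=\gamma+\Big(1-\frac\gamma2\Big)E(\omega_K).
\]
\end{theorem}

If $\omega_K=\pi/2$, or if $K$ is \emph{steady} in the sense of Section~\ref{sec:lower}, then (b) holds for every sufficiently small $\eta$ and the $\limsup$ is a limit. This covers all the kernels tabulated in Section~\ref{sec:apps}. The lower bound also holds for the number of bits in an arbitrary summary of $\kde_P$, even when the data lies on a fixed finite set of locations. Table~\ref{tbl:ours} shows the three regimes.

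\begin{table}[h]
\centering
\begin{tabular}{c c l}
\hline
Angle & Optimal size & Examples, with $\rho=\|x-y\|$\\
\hline
$\omega_K=\pi/2$ & $\sqrt d/\eps$ & Gaussian and Laplace~\cite{PT}; $1/(1+\rho^4)$; $(1-\rho^2)e^{-\rho^2}$\\
$0<\omega_K<\pi/2$ & $d^{1-E/2}/\eps^{E}$, \ $1<E<2$ & $\exp(-\rho^\nu)$ for $\nu>2$; $1/(1+\rho^\nu)$ for $\nu>4$\\
$\omega_K=0$ & $1/\eps^2$ & sinc; every kernel of compact support\\
\hline
\end{tabular}
\caption{Coreset sizes for $\log(1/\eps)\ll d\le1/\eps^2$, in the sense of Theorem~\ref{thm:main}.}\label{tbl:ours}
\end{table}

The theorem concerns exponents, so it does not improve the known bounds for kernels that are positive definite in every dimension. We do not have a closed formula for $E$. When $0<\omega_K<\pi/2$, our polynomial time construction has an exponent below $2$ but above the optimal one.

\paragraph{Our approach and context.}
For the upper bound we write $f$ as a mixture of complex Gaussians. This bounds the $(r)$-norm of every kernel matrix, and hence its $\gamma_2$ norm, after which we can color as in~\cite{PT}. To get the right power of $d$ we chain over the queries, as Bozzai and Rothvoss~\cite{BR} do for positive definite kernels, and we estimate each increment by interpolation.

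For the lower bound we must turn one violation of the inequality in \eqref{eq:E} into hard instances for an arbitrary profile. The only information we have about that profile is that its Mellin transform is large at some frequencies $\tau$, which we cannot choose. We therefore build a hard instance for $z^{-i\tau}$ for \emph{every} large $\tau$. The key step is a tensor power argument for these functions, based on Feynman's parameter formula. We then add a simplex, adapting the construction of~\cite{PT}, and finish with a volume argument in the style of the determinant bound~\cite{LSV,MNT}.

The link between sectors and imaginary powers is classical in the $H^\infty$ functional calculus~\cite{CDMY}. A related phenomenon, in which multiplier bounds force holomorphy in a sector, is known for the Ornstein--Uhlenbeck operator~\cite{HMM}.

\section{The Coreset Exponent}\label{sec:E}

The upper bound in \eqref{eq:Ebounds} reflects the known angle of contractivity of diffusion semigroups~\cite{Bak}, which Kriegler~\cite{Kri} extended to non-commutative $L^p$ spaces. We include a direct proof of the case we need.

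\begin{lemma}\label{lem:Ebounds}
The inequalities \eqref{eq:Ebounds} hold for $0\le\omega<\pi/2$.
\end{lemma}

\begin{proof}
Write $\zeta=\zeta_\omega$. For the lower bound take $T=\left(\begin{smallmatrix}0&t\\t&0\end{smallmatrix}\right)$ and $u=v=(1,1)/\sqrt2$. The singular values of $D_ue^{-\zeta T}D_v$ are $|1\pm w|/2$, where $w=e^{-\zeta t}$. By \eqref{eq:holder},
\[
2^{1-1/E(\omega)}\ge\tfrac12\big(|1+w|+|1-\bar w|\big)\ge\sqrt{1+(\im w)^2}.
\]
The choice $t=(\pi/2-\omega)/\cos\omega$ gives the claim.

For the upper bound let $\kappa=\sin\omega$ and $r=2/(1+\kappa)$. The conjugate exponent is $q=2/(1-\kappa)\ge2$. We show that $X\mapsto e^{-\zeta T}\circ X$ is a contraction on $S_q$. By duality it is then a contraction on $S_r$, and applying it to $uv^\top$ gives $\|e^{-\zeta T}\|_{(r)}\le1$.

By adding points and padding $X$ with zeros we may assume that the matrices are square. Let $X_t=e^{-t\zeta T}\circ X$ have singular value decomposition $U\Sigma V^*$, and put $\Phi=U\Sigma^{q-1}V^*$. With $\langle X,Y\rangle=\operatorname{tr}XY^*$,
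\[
\frac{d}{dt}\|X_t\|_{S_q}^q=-q\re\big(\zeta\langle T\circ X_t,\Phi\rangle\big).
\]
The matrix $T$ is a sum over coordinates of matrices $(y_i-x_j)^2$ with $x,y$ real vectors. The contribution of one coordinate to $\langle T\circ X_t,\Phi\rangle$ is
\[
\langle D_yX_t-X_tD_x,\;D_y\Phi-\Phi D_x\rangle=\langle A\Sigma-\Sigma B,\;A\Sigma^{q-1}-\Sigma^{q-1}B\rangle,
\]
where $A=U^*D_yU$ and $B=V^*D_xV$ are Hermitian. Put $\alpha=A_{jk}$, $\beta=B_{jk}$, $\sigma=\Sigma_{kk}$ and $\lambda=\Sigma_{jj}$. The terms $(j,k)$ and $(k,j)$ of the last inner product add up to
\[
(|\alpha|^2+|\beta|^2)(\sigma^q+\lambda^q)-2\alpha\bar\beta\,\sigma\lambda^{q-1}-2\bar\alpha\beta\,\lambda\sigma^{q-1}.
\]
After multiplication by $\zeta$, this has nonnegative real part provided that
\[
\kappa(\sigma^q+\lambda^q)\ge|\zeta\sigma\lambda^{q-1}+\bar\zeta\lambda\sigma^{q-1}| .
\]
This is clear if $\sigma\lambda=0$. Otherwise scale so that $\sigma^q=e^h$ and $\lambda^q=e^{-h}$. The squares of the two sides become $4(\kappa^2+\kappa^2\sinh^2h)$ and $4(\kappa^2+\sinh^2\kappa h)$, and $|\sinh\kappa h|\le\kappa|\sinh h|$ by convexity. Hence $\|X_t\|_{S_q}$ is non-increasing.
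\end{proof}

\begin{lemma}\label{lem:E}
The function $E$ is continuous and strictly decreasing on $[0,\pi/2]$, with $E(0)=2$ and $E(\pi/2)=1$. If $r\ge E(\omega)$ and $|\arg\zeta|\le\pi/2-\omega$, then $\|e^{-\zeta T}\|_{(r)}\le1$ for every distance matrix $T$.
\end{lemma}

\begin{proof}
We have $E(\pi/2)=1$ because $\gamma_2(e^{-T})\le1$. By \eqref{eq:Ebounds}, $E(0)=2$, the function $E$ is continuous at both endpoints, and $E(\omega)>1$ for $\omega<\pi/2$.

Since $T$ may be rescaled, the inequality in \eqref{eq:E} holds on the whole ray through $\zeta_\omega$. By conjugation it also holds on the conjugate ray. The function $w\mapsto D_u\exp(-e^wT)D_v$ is holomorphic and bounded for $0\le\im w\le\pi/2$. The three lines theorem, applied on substrips, shows that $1/E$ is concave. Hence $1/E$ is continuous in the interior. It attains its maximum only at $\pi/2$, so it is strictly increasing. The last statement follows from monotonicity.
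\end{proof}

\section{Upper Bound for KDE Coresets}\label{sec:upper}

In this section we fix $r$ with either $E(\omega_K)<r<2$ or $r=2$. We first express the profile through complex Gaussians, by the usual contour integral of the $H^\infty$ calculus.

\begin{lemma}\label{lem:rep}
Let $0<\omega<\omega_K$. There is $a'>0$ such that $|g(z)|=O(\min\{|z|,1/|z|\}^{a'})$ for $|\arg z|\le\omega$. Moreover, there is a finite complex measure $\mu$ on $\{\zeta\neq0:|\arg\zeta|\le\pi/2-\omega\}$ with $f(z)=\int e^{-\zeta z}\,d\mu(\zeta)$ for all $z\ge0$.
\end{lemma}

\begin{proof}
Choose $\omega<\omega_2<\omega_1<\omega_K$. On the strip $0\le v\le\omega_1$ consider the two functions
\[
\ln|g(e^{u+iv})|\pm au(1-v/\omega_1).
\]
They are subharmonic, grow at most linearly, and are bounded above on both edges. By the Phragm\'en--Lindel\"of principle they are bounded above on the strip. The same argument applies below the real axis. This proves the decay estimate for $|\arg z|\le\omega_2$, with $a'=a(1-\omega_2/\omega_1)$.

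For $z>0$, Cauchy's formula now gives $g(z)=\frac1{2\pi i}\int g(w)(w-z)^{-1}dw$, where the integral runs over the two rays $\arg w=\pm\omega_2$. On the upper ray $\re(\zeta_\omega w)=-|w|\sin(\omega_2-\omega)$, so
\[
\frac1{z-w}=\zeta_\omega\int_0^\infty e^{t\zeta_\omega w}\,e^{-t\zeta_\omega z}\,dt
\]
is a mixture of the required form with total variation $O(1/|w|)$. On the lower ray use $\bar\zeta_\omega$. Since $\int|g(w)|\,|dw|/|w|$ is finite, we obtain a finite measure for $g$. Add a mass $f(0)$ at $\zeta=1$. The case $z=0$ follows by continuity.
\end{proof}

The second estimate of the next lemma is the source of the factor $d^{1-r/2}$.

\begin{lemma}\label{lem:inc}
Let $T,T'$ be distance matrices of the same shape, with $n\ge3$ columns and positive entries. Then $\gamma_2(f(T))=O(n^\theta)$. If $|\ln(T_{ij}/T'_{ij})|\le\kappa\le1$ for all $i,j$, then
\[
\gamma_2\big(f(T)-f(T')\big)=O\big((n\kappa^2)^\theta\log n\big).
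\]
\end{lemma}

\begin{proof}
For $r=2$ both claims follow from \eqref{eq:reg} and \eqref{eq:holder}. Otherwise $\omega_K>0$, and by continuity we can choose $0<\omega'<\omega<\omega_K$ with $E(\omega')\le r$. By Lemma~\ref{lem:rep} and the triangle inequality, it suffices to prove both claims for $f(z)=e^{-\zeta z}$, uniformly over $|\arg\zeta|\le\pi/2-\omega$. The hypotheses are invariant under a common rescaling of $T$ and $T'$, so assume $|\zeta|=1$. The first claim follows from Lemma~\ref{lem:E} and \eqref{eq:holder}.

For the second claim, we first note that every distance matrix $S$ with $n$ columns satisfies
\begin{equation}\label{eq:deriv}
\gamma_2(S\circ e^{-S})=O(\log n).
\end{equation}
Indeed, on the circle $|\xi-1|=1/(2\ln n)$, inequalities \eqref{eq:Ebounds} and \eqref{eq:holder} give $\gamma_2(e^{-\xi S})\le n^{(1-\cos\arg\xi)/2}=O(1)$. Cauchy's estimate for the derivative at $\xi=1$ then gives \eqref{eq:deriv}.

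Choose $c>0$, depending only on $\omega$ and $\omega'$, so that $|\arg(\zeta-c)|\le\pi/2-\omega'$. For $0<u<1$ let $T_u=(1-u)T+uT'$, which is a distance matrix, and let $W_u=(T'-T)\circ e^{-cT_u}$. Then
\[
e^{-\zeta T}-e^{-\zeta T'}=\zeta\int_0^1W_u\circ e^{-(\zeta-c)T_u}\,du .
\]
Entrywise we have $|T'-T|\le2\kappa T_u$, so $\|W_u\|_{(2)}=O(\kappa)$. Since $e^{-cT_u}=e^{-c(1-u)T}\circ e^{-cuT'}$, estimate \eqref{eq:deriv} gives $\gamma_2(W_u)=O\big(\frac{\log n}{u(1-u)}\big)$. Also $\|e^{-(\zeta-c)T_u}\|_{(r)}\le1$ by Lemma~\ref{lem:E}. Hence \eqref{eq:RT} yields
\[
\|e^{-\zeta T}-e^{-\zeta T'}\|_{(r)}=O(\kappa^{2\theta}\log n)\int_0^1\big(u(1-u)\big)^{2\theta-1}du=O(\kappa^{2\theta}\log n),
\]
where the integral converges because $\theta>0$. Now apply \eqref{eq:holder}.
\end{proof}

Next we discretize the queries. Let $|P|=n\ge3$ and $R=n^{2/a}$. Define a truncated squared distance, and a pseudometric on queries, by
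\[
\tilde z(p,y)=R^{-1}+R\big(1-e^{-\|p-y\|^2/R}\big),\qquad
\mathsf d(y,y')=\max_{p\in P}\Big|\ln\frac{\tilde z(p,y)}{\tilde z(p,y')}\Big| .
\]
Up to scaling, $\tilde z-R^{-1}$ is the squared distance between Gaussian feature vectors. So the values of $\tilde z$ on any two finite lists of points form a distance matrix.

\begin{lemma}\label{lem:net}
For all $p$ and $y$ we have $|K(p,y)-f(\tilde z(p,y))|=O(1/n)$. For $1/(2n)\le\kappa\le1$, the space $(\R^d,\mathsf d)$ has a $\kappa$-net $S$ with $\ln|S|=O(\min\{\kappa^{-2}\log^3n,\;d\log n\})$.
\end{lemma}

\begin{proof}
Let $z=\|p-y\|^2$. If $z\le R^{-1/2}$, then $f(z)$ and $f(\tilde z)$ are both within $O(R^{-a/2})=O(1/n)$ of $f(0)$. If $z\ge R^{1/2}$, both are $O(1/n)$. In between, $\tilde z/z=1+O(R^{-1/2})$, and the last condition of \eqref{eq:reg} applies.

Let $b=1/\ln R$ and $\psi=(R\tilde z)^{-b}$. By \eqref{eq:power}, $\psi$ is a positive definite kernel with unit diagonal, so $\psi(p,y)=\langle v_p,v_y\rangle$ for unit vectors in a Hilbert space. Its values lie in $[e^{-3},1]$, and therefore
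\[
\mathsf d(y,y')\le e^3\ln R\cdot\max_{p\in P}|\langle v_p,v_y-v_{y'}\rangle| .
\]
We use the standard perceptron covering argument (cf.~\cite{Zha}). Let $\beta=\kappa/(2e^3\ln R)$. Given $y$, start from $w=0$. While some $p\in P$ has $|\langle v_p,v_y-w\rangle|>\beta$, add $\pm\beta v_p$ to $w$, using the sign of this inner product. Each step lowers $\|v_y-w\|^2$ by at least $\beta^2$, so there are at most $(2n+1)^{1/\beta^2}$ possible final vectors. Two queries with the same final vector are within $\kappa$ in $\mathsf d$. This proves the first bound on $|S|$.

For the second bound, the queries at Euclidean distance at least $R$ from all of $P$ are within $2e^{-R}\le\kappa$ of each other in $\mathsf d$. The other queries lie in $n$ balls of radius $R$. Since $\mathsf d(y,y')\le R^{3/2}\|y-y'\|$, they have a $\kappa$-net of size $n(3R^{5/2}/\kappa)^d$.
\end{proof}

\begin{theorem}\label{thm:disc}
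Every set of $n\ge3$ points in $\R^d$ has a coloring $\chi$ with $|\sum_p\chi(p)|=O(\log n)$ and discrepancy $O(n^\theta d^{1/2-\theta}\log^4n)$.
\end{theorem}

\begin{proof}
Let $J=\lceil\log_2n\rceil$. For $0\le j\le J$ let $S_j$ be a $2^{-j}$-net from Lemma~\ref{lem:net}. For $j\ge1$ and $y\in S_j$, let $\pi_j(y)$ be a nearest point of $S_{j-1}$. Define matrices $A_j$, with rows indexed by $S_j$ and columns by $P$, by
\[
A_0(y,p)=f(\tilde z(p,y)),\qquad A_j(y,p)=f(\tilde z(p,y))-f(\tilde z(p,\pi_j(y)))\quad(j\ge1).
\]
Replacing $K$ by $f(\tilde z)$ and moving a query to a nearest point of $S_J$ changes each kernel value by $O(1/n)$. By telescoping, the discrepancy of any coloring $\chi$ is at most $\sum_j\|A_j\chi\|_\infty+O(1)$.

By Lemma~\ref{lem:inc} we can write $A_j=B_jC_j$, where the columns of $C_j$ have length at most $1$ and the rows of $B_j$ have length $O(n^\theta4^{-j\theta}\log n)$. Stack $C_0,\dots,C_J$ and a row of ones, divide by $\sqrt{J+2}$, and apply Lemma~\ref{lem:GS} to the columns. A union bound gives a coloring with $|\sum_p\chi(p)|=O(\log n)$ such that, for every $j$,
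\[
\|A_j\chi\|_\infty=O\Big(n^\theta4^{-j\theta}\log n\cdot\sqrt{J\ln(J|S_j|)}\Big)
=O\big(n^\theta4^{-j\theta}\min\{2^j,\sqrt d\}\log^3n\big).
\]
Finally, $\min\{2^j,\sqrt d\}\le4^{j\theta}d^{1/2-\theta}$, and there are $O(\log n)$ values of $j$.
\end{proof}

\begin{corollary}\label{cor:upper}
For $d\le1/\eps^2$ we have $\size_K(\eps,d)=O(d^{1-r/2}\eps^{-r}\log^8(1/\eps))$. For $r=2$ this holds for every $d$.
\end{corollary}

\begin{proof}
Take the coloring of Theorem~\ref{thm:disc} and let $P_+=\chi^{-1}(+1)$. For large $n$ we have $n/3\le|P_+|\le2n/3$, and
\[
\kde_{P_+}(y)-\kde_P(y)=\frac1{2|P_+|}\sum_{p\in P}\chi(p)\big(K(p,y)-\kde_P(y)\big)=O(d^{1/r-1/2}n^{-1/r}\log^4n).
\]
Repeat until at most $k$ points remain. The sizes decrease geometrically, so the total error is $O(d^{1/r-1/2}k^{-1/r}\log^4k)$. This is at most $\eps$ for a value of $k$ of the stated order.
\end{proof}

Taking $r=\min\{2,E(\omega_K)+\delta/2\}$ proves Theorem~\ref{thm:main}(a).

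\paragraph{Implementation.}
The matrices $A_j$ may have exponentially many rows, so the construction above does not run in polynomial time. The following one does, in the real RAM model. Its exponent is optimal when $\omega_K=\pi/2$.

\begin{proposition}\label{prop:alg}
For $0<\omega<\omega_K$, an $\eps$-KDE coreset of size $O((\sqrt d/\eps)^{2\pi/(\pi+2\omega)})$ can be constructed with constant probability in polynomial time.
\end{proposition}

\begin{proof}
Let $b$ and $v_p$ be as in the proof of Lemma~\ref{lem:net}, and let $e_p$ be the standard basis of $\R^P$. Apply Lemma~\ref{lem:GS} to the vectors $(1,v_p,e_p)/\sqrt3$, whose Gram matrix is explicit.

Fix a query $y$. The integrands in \eqref{eq:power} for $s=b$ and $s=b+i\tau$ differ by the unimodular factor $t^{i\tau}$. Hence $p\mapsto\tilde z(p,y)^{-b-i\tau}$ is a linear functional of $v_p$ of norm at most
\[
e\,\Gamma(b)/|\Gamma(b+i\tau)|=O\big((1+|\tau|)e^{\pi|\tau|/2}\log n\big).
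\]
It is also a linear functional of $e_p$ of norm at most $e\sqrt n$. For large $n$, Mellin inversion gives $f(z)=\frac1{2\pi}\int F(\tau)z^{-b-i\tau}d\tau$, where $F(\tau)=\int_0^\infty f(z)z^{b+i\tau-1}dz$. By Lemma~\ref{lem:rep} we may rotate this contour to $\arg z=\pm\omega$, which shows that $|F(\tau)|=O(e^{-\omega|\tau|}\log n)$.

Use the first functional for $|\tau|\le(\ln n)/\pi$ and the second otherwise. Then $p\mapsto f(\tilde z(p,y))$ is a linear functional of $(v_p,e_p)$ of norm $O(n^{1/2-\omega/\pi}\log^3n)$. A union bound over a $(1/n)$-net shows that, with probability $1-1/n$, the discrepancy is $O(\sqrt d\,n^{1/2-\omega/\pi}\log^4n)$ and $|\sum_p\chi(p)|=O(\log n)$. Running the argument with a slightly larger $\omega$ absorbs the logarithms in the discrepancy. Now halve as in Corollary~\ref{cor:upper}.
\end{proof}

\section{Lower Bound for KDE Coresets}\label{sec:lower}

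In this section we fix $r$ with either $1<r<E(\omega_K)$ or $r=1$. Define the Mellin transform
\[
\hat g(\tau)=\int_0^\infty g(z)z^{i\tau}\,\frac{dz}z .
\]
For $\omega_K<\omega<\pi/2$, call $\tau>0$ \emph{$\omega$-large} if $|\hat g(\tau)|\ge e^{-\omega\tau}$. The set of $\omega$-large frequencies is unbounded. Otherwise, since $|\hat g|$ is even, the inversion formula $g(z)=\frac1{2\pi}\int\hat g(\tau)z^{-i\tau}d\tau$ would extend $g$, and hence $f$, to a bounded holomorphic function on every sector of half-angle less than $\omega$. We say that $K$ is \emph{steady} if, for every such $\omega$, the set of $\omega$-large frequencies has bounded gaps.

For an $m\times m$ matrix $B$ write $\rdet B=|\det B|^{1/m}$. By the AM--GM inequality, $\gamma_2(B)\ge\|B\|_{S_1}/m\ge\rdet B$. The following converse adapts an argument of Matou\v sek, Nikolov and Talwar~\cite{MNT}.

\begin{lemma}\label{lem:det}
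Let $1\le q\le2$. Every matrix $A$ with $n$ columns has, for some $m$, an $m\times m$ submatrix $B$ with
\[
\rdet B\ge\frac{m^{1-1/q}\,\|A\|_{(q)}}{e(1+\ln n)} .
\]
\end{lemma}

\begin{proof}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of a matrix $D_uAD_v$ that attains $\|A\|_{(q)}$. At most $n$ of them are nonzero, so some $m$ has $m\sigma_m^q\ge\|A\|_{(q)}^q/(1+\ln n)$. By the Cauchy--Binet formula,
\[
\sigma_m^{2m}\le\sum_{|I|=|J|=m}|\det A_{I,J}|^2\prod_{i\in I}|u_i|^2\prod_{j\in J}|v_j|^2\le\frac{\max_{I,J}|\det A_{I,J}|^2}{(m!)^2}.
\]
So some $m\times m$ submatrix has $\rdet B\ge m\sigma_m/e$.
\end{proof}

The next lemma is the main step. It does not involve the kernel.

\begin{lemma}\label{lem:powers}
Let $0<\omega<\pi/2$ satisfy $r<E(\omega)$. There are constants $m_0\ge2$ and $\tau_0\ge1$ with the following property. For every sufficiently large $\tau$, with $\ell=\lceil\tau/\tau_0\rceil$ and $M=m_0^\ell$, there is an $M\times M$ distance matrix $T$, of dimension $O(\ell)$ and with entries $O(1)$, such that
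\[
\gamma_2\big((1+T)^{-i\tau}\big)\ge2^\ell M^\theta e^{\omega\tau}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a complex Gaussian.} Let $\zeta=\zeta_\omega$. By \eqref{eq:E} there is a distance matrix $T_0$, with $n_0$ columns say, such that $\|e^{-\zeta T_0}\|_{(r)}>1$. The $k$-th tensor power of $e^{-\zeta T_0}$ is $\exp(-\zeta(T_0\oplus\dots\oplus T_0))$. Taking product vectors $u$ and $v$ shows that its $(r)$-norm grows exponentially in $k$. Apply Lemma~\ref{lem:det} to it. For some $c>0$ and every large $k$, we obtain $m_0\le n_0^k$ and an $m_0\times m_0$ distance matrix $T_1$ with
\[
\gamma_2(e^{-\zeta T_1})\ge e^{ck}m_0^\theta .
\]
This exceeds $1$, so $m_0\ge2$.

\emph{Step 2: one frequency.} In this step constants do not depend on $k$. Let $Z=1+T_1$. The Cahen--Mellin integral gives
\[
e^{-\zeta}e^{-\zeta T_1}=e^{-\zeta Z}=\frac1{2\pi}\int_\R\Gamma(1+it)\,\zeta^{-1-it}\,Z^{-1-it}\,dt,
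\]
and $|\Gamma(1+it)\zeta^{-1-it}|=O((1+|t|)^{1/2}e^{-\omega|t|})$. The function $(1+|t|)^{-2}$ is integrable, and $\gamma_2(Z^{-1-it})$ is even in $t$. Hence some $s=1+i\tau_0$ with $\tau_0\ge0$ satisfies
\[
\gamma_2(Z^{-s})=\Omega\big(e^{ck}m_0^\theta\,e^{\omega\tau_0}(1+\tau_0)^{-5/2}\big).
\]
The left side is at most $\sqrt{m_0}\le n_0^{k/2}$ by \eqref{eq:holder}, so $\tau_0=O(k)$. It is also at most $1/|\Gamma(s)|$ by \eqref{eq:power}, so $\tau_0\ge1$ when $k$ is large. By Stirling's formula, $L=|s^s/\Gamma(s)|$ is $O(\sqrt{\tau_0})=O(\sqrt k)$. We can therefore fix $k$ so large that
\begin{equation}\label{eq:seed}
\gamma_2(Z^{-s})\ge3L\,m_0^\theta\,e^{\omega\tau_0}.
\end{equation}
From now on $k$, $m_0$, $\tau_0$ and $T_1$ are constants.

\emph{Step 3: every frequency.} For positive $z_1,\dots,z_\ell$, Feynman's parameter formula (a form of Dirichlet's integral) states that
\[
\prod_{j=1}^\ell z_j^{-s}=\frac{\Gamma(\ell s)}{\Gamma(s)^\ell}\int\Big(\sum_ju_jz_j\Big)^{-\ell s}\prod_ju_j^{s-1}\;du_1\cdots du_{\ell-1}.
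\]
The integral is over $u_j>0$ with $\sum_ju_j=1$, a region of volume $1/\Gamma(\ell)$. Since $\re s=1$, we have $|u_j^{s-1}|=1$. Let $T_u=u_1T_1\oplus\dots\oplus u_\ell T_1$. This is an $M\times M$ distance matrix of dimension $O(\ell)$, and its entries are convex combinations of entries of $T_1$. Applying the formula to each entry of $(Z^{-s})^{\otimes\ell}$ gives
\[
\gamma_2(Z^{-s})^\ell\le\frac{|\Gamma(\ell s)|}{|\Gamma(s)|^\ell\,\Gamma(\ell)}\,\max_u\gamma_2\big((1+T_u)^{-\ell s}\big).
\]
By Stirling's formula $|\Gamma(\ell s)|/\Gamma(\ell)=O(|s^s|^\ell)$, so the fraction is $O(L^\ell)$. Let $T=T_u$ attain the maximum. Then \eqref{eq:seed} and $\ell\tau_0\ge\tau$ give $\gamma_2((1+T)^{-\ell s})=\Omega(3^\ell M^\theta e^{\omega\tau})$. Finally,
\[
(1+T)^{-\ell s}=(1+T)^{-i\tau}\circ(1+T)^{-1-i(\ell\tau_0-\tau)}\circ(1+T)^{-(\ell-1)} .
\]
Since $0\le\ell\tau_0-\tau<\tau_0$, the last two factors have $\gamma_2$ norm $O(1)$ by \eqref{eq:power}. The lemma follows for large $\ell$.
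\end{proof}

We now pass from powers to a finite difference of the profile.

\begin{lemma}\label{lem:hard}
There are a constant $c>0$ and an infinite set $\mathcal H$ of integers $M\ge2$ with the following property. For all $M\in\mathcal H$ and $h\in(0,1]$, there are $t>0$ and an $m\times m$ distance matrix $T$ of dimension $O(\log M)$ such that $M/2\le m\le M$ and
\[
\rdet\big(f(T+t)-f(T+(1+h)t)\big)\ge c\,hM^\theta .
\]
The constants do not depend on $h$. If $r=1$ or $K$ is steady, consecutive elements of $\mathcal H$ have bounded ratio.
\end{lemma}

\begin{proof}
It suffices to find such a matrix with any $m\le M$. Indeed, we can then take $\lfloor M/m\rfloor$ translates of its point configuration. As the translates move apart, the matrix of differences tends to a block diagonal matrix with the same $\rdet$.

Suppose first that $r=1$, so that $\theta=0$. Fix $\lambda>0$ with $f(\lambda)\ne0$. Along the sequence $t_j=\lambda(1+h)^j$, the value $|f(t_j)|$ falls below $|f(\lambda)|/2$ within $O(1/h)$ steps. So some step changes $f$ by $\Omega(h)$. The $1\times1$ matrix $T=0$ then works for every $M$.

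Now let $r>1$. By Lemma~\ref{lem:E} there is $\omega\in(\omega_K,\pi/2)$ with $r<E(\omega)$. Take a sufficiently large frequency $\tau$ that is $\omega$-large, and take $\ell$, $M$ and $T$ from Lemma~\ref{lem:powers}. Let $\mathcal H$ be the set of values $M$ that arise in this way. Its ratios are bounded if $K$ is steady. A change of variables gives
\[
\hat g(\tau)\,(1+T)^{-i\tau}=\int_0^\infty g(\lambda T+\lambda)\,\lambda^{i\tau}\,\frac{d\lambda}\lambda,
\qquad\text{so}\qquad
\int_0^\infty\gamma_2\big(g(\lambda T+\lambda)\big)\frac{d\lambda}\lambda\ge2^\ell M^\theta .
\]
The entries of $T$ are bounded, so \eqref{eq:holder} gives $\gamma_2(g(\lambda T+\lambda))=O(\sqrt M\min\{\lambda,1/\lambda\}^a)$. Hence the values of $\lambda$ outside $[M^{-1/a},M^{1/a}]$ contribute $O(1)$. This interval has measure $O(\ell)$ under $d\lambda/\lambda$. Since $f-g$ is a Gaussian profile, some $\lambda$ in the interval satisfies
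\[
\gamma_2\big(f(\lambda T+\lambda)\big)=\Omega(2^\ell M^\theta/\ell).
\]
Again let $t_j=\lambda(1+h)^j$. Within $O(\ell/h)$ steps we reach $t_j\ge M^{1/a}$, where $\gamma_2(f(\lambda T+t_j))=O(1)$. By the triangle inequality, some $t=t_j$ has
\[
\gamma_2\big(f(\lambda T+t)-f(\lambda T+(1+h)t)\big)=\Omega(h\,2^\ell M^\theta/\ell^2).
\]
By Lemma~\ref{lem:det} with $q=1$, this matrix has a square submatrix whose $\rdet$ is $\Omega(h\,2^\ell M^\theta/\ell^3)=\Omega(hM^\theta)$. The corresponding submatrix of $\lambda T$ is the required distance matrix.
\end{proof}

It remains to bring in the dimension. We replace each data point by a simplex, and we let each query move slightly toward or away from each vertex of that simplex.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ such that, if $M\in\mathcal H$, $d\ge C\log M$ and $\eps\le cM^{-1/r}/\sqrt d$, then $\size_K(\eps,d)\ge Md/6$. Moreover, there is a fixed set of at most $Md$ locations such that any summary which determines $\kde_P$ to within $\eps$ everywhere, for all $P$ on these locations, needs $\Omega(Md)$ bits.
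\end{theorem}

\begin{proof}
Let $D=\lfloor d/2\rfloor$ and $h=2/(\sqrt D-1)$. For large $C$ we have $1/\sqrt d\le h\le1$, and the matrix of Lemma~\ref{lem:hard} can be written as $T_{li}=\|y_l-x_i\|^2$ with points in $\R^{d-D}$. Let $B=f(T+t)-f(T+(1+h)t)$ and $N=mD\ge Md/6$. Choose $\beta>0$ with $2\beta^2(1-1/\sqrt D)=t$. Then $2\beta^2(1+1/\sqrt D)=(1+h)t$. Define data locations and queries in $\R^d$ by
\[
p_{ij}=(x_i,\beta e_j),\qquad y_{l,\xi}=(y_l,\beta\xi/\sqrt D),\qquad 1\le i,l\le m,\quad1\le j\le D,\quad\xi\in\{-1,1\}^D .
\]
We have $\|p_{ij}-y_{l,\xi}\|^2=T_{li}+2\beta^2(1-\xi_j/\sqrt D)$, and so
\[
K(p_{ij},y_{l,\xi})-K(p_{ij},y_{l,-\xi})=\xi_jB_{li}.
\]

For a matrix $w$ in the cube $[0,1/N]^{m\times D}$, let $F_w$ be the kernel density estimate with weight $w_{ij}$ at $p_{ij}$ and the remaining weight at the origin. The origin is equidistant from $y_{l,\xi}$ and $y_{l,-\xi}$. Therefore $F_w(y_{l,\xi})-F_w(y_{l,-\xi})=\sum_j\xi_j(Bw)_{lj}$. Given $w$ and $w'$, choosing the best $l$ and $\xi$ shows that
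\[
\|F_w-F_{w'}\|_\infty\ge\frac1{2m}\sum_{l,j}\big|(B(w-w'))_{lj}\big| .
\]

Fix any function $G$, and consider the closed set of those $w$ with $\|F_w-G\|_\infty\le\eps$. The map $w\mapsto Bw$ sends this set into an $\ell_1$ ball of radius $4m\eps$ in $\R^N$, and multiplies volumes by $(\rdet B)^N$. So the set occupies a fraction of the cube that is at most
\[
N^N\frac{(8m\eps)^N}{N!\,(\rdet B)^N}\le\Big(\frac{8e\,m\eps}{\rdet B}\Big)^N\le8^{-N}.
\]
The last inequality holds for small $c$, because $\rdet B=\Omega(M^\theta/\sqrt d)$ and $m\eps\le cM^\theta/\sqrt d$.

Rational matrices $w$ are dense in the cube, and for each of them $F_w=\kde_P$ for a finite data set $P$. Hence at least $8^N$ functions are needed to approximate all these kernel density estimates to within $\eps$. This proves the statement about summaries. There are only $\binom{2N+1}{N}\le4^N$ multisets of size at most $N$ on our $N+1$ locations. So some $P$ has no $\eps$-KDE coreset of size at most $N$.
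\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and the formula for the $\limsup$]
Take $r=\max\{1,E-\delta\}$ and $\eta=cM^{-1/r}$ with $M\in\mathcal H$. If $\eta/2\le\eps\sqrt d\le\eta$, then $M=\Theta((\eps\sqrt d)^{-r})$ and $\log M=O(\log(1/\eps))$. Theorem~\ref{thm:lower} gives $\size_K(\eps,d)=\Omega(d^{1-r/2}\eps^{-r})$, which implies (b). If $\mathcal H$ has bounded ratios, then for any small $\eta$ the same argument works with the largest $M\in\mathcal H$ that satisfies $cM^{-1/r}\ge\eta$.

For $0\le\gamma<2$, the quantity $\eps\sqrt{d_\eps}$ is asymptotic to $\eps^{1-\gamma/2}\ln(1/\eps)$. So it enters $[\eta/2,\eta]$ for every small $\eta$. Also $d_\eps\ge C\log(1/\eps)$ for small $\eps$. Letting $\delta\to0$ in (a) and (b) gives the formula.
\end{proof}

Allowing the coreset to carry probability weights does not change the exponent. By rounding the weights, coresets of $k$ points on our locations give only $(N/\eps)^{O(k)}$ functions up to error $\eps$. The same count, with $c$ halved, then forces $k=\Omega(N/\log(N/\eps))$.

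When $0<\omega_K<\pi/2$, the condition $d=\Omega(\log(1/\eps))$ cannot be dropped. On $\R^d$, the function $e^{-\zeta\|x\|^2}$ is the Fourier transform of a measure of total variation $(|\zeta|/\re\zeta)^{d/2}$. By Lemma~\ref{lem:rep}, every kernel matrix in dimension $d$ therefore has $\gamma_2$ norm $2^{O(d)}$. Lemmas~\ref{lem:GS} and~\ref{lem:net} and halving then give coresets of size $\eps^{-1-o(1)}$ whenever $d=o(\log(1/\eps))$.

\section{Applications to Specific Kernels}\label{sec:apps}

To apply Theorem~\ref{thm:main}, one substitutes $\rho=\sqrt z$ in the formula for the kernel and finds the widest sector on which the result stays bounded. Table~\ref{tbl:apps} does this for several families, all of them regular.

The last column gives $\mathcal Mf(s)=\int_0^\infty f(z)z^{s-1}dz$. By analytic continuation, $\hat g(\tau)=\mathcal Mf(i\tau)-f(0)\Gamma(i\tau)$. Whenever $\omega_K<\pi/2$ in the table, Stirling's formula shows that $|\hat g(\tau)|=e^{-\omega_K\tau+O(\log\tau)}$ as $\tau\to\infty$. So these kernels are steady, and their lower bounds hold for all small values of $\eps\sqrt d$.

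\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{r c c c}
\hline
Kernel & Formula ($\nu>0$) & $\omega_K$ & $\mathcal Mf(s)$\\
\hline
Power exponential & $\exp(-\rho^\nu)$ & $\min\{\frac\pi2,\frac\pi\nu\}$ & $\frac2\nu\Gamma(\frac{2s}\nu)$\\
Butterworth & $1/(1+\rho^\nu)$ & $\min\{\frac\pi2,\frac{2\pi}\nu\}$ & $\frac{2\pi}{\nu}/\sin\frac{2\pi s}\nu$\\
Damped cosine & $e^{-\rho}\cos\nu\rho$ & $\min\{\frac\pi2,2\arctan\frac1\nu\}$ & $2\Gamma(2s)\frac{\cos(2s\arctan\nu)}{(1+\nu^2)^{s}}$\\
Truncated power & $(1-\rho^\nu)_+^k$, $k\ge1$ & $0$ & $\frac2\nu\mathrm B(\frac{2s}\nu,k+1)$\\
Sinc & $(\sin\rho)/\rho$ & $0$ & $-2\Gamma(2s-1)\cos\pi s$\\
\hline
\end{tabular}
\caption{Angles and Mellin transforms of some radial kernels, with $\rho=\|x-y\|$.}\label{tbl:apps}
\end{table}

\paragraph{Kernels with near-linear coresets.}
Since $E(\omega)=1$ only at $\omega=\pi/2$, Theorem~\ref{thm:main} identifies the condition that replaces positive definiteness in the theorem of Phillips and Tai.

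\begin{corollary}
For a regular radial kernel the following are equivalent:
\begin{itemize}
\item[(i)] $\omega_K=\pi/2$;
\item[(ii)] for every $\delta>0$, $\size_K(\eps,d)=O(\sqrt d/\eps^{1+\delta})$;
\item[(iii)] for every $\delta>0$, $\size_K(\eps,d)=O(d^{O(1)}/\eps^{1+\delta})$.
\end{itemize}
\end{corollary}

Here the range $d>1/\eps^2$ in (ii) is covered by Corollary~\ref{cor:upper} with $r=2$. The class includes a Gaussian times any fixed nonzero polynomial in $\rho$. It also includes $1/(1+\rho^\nu)$ for $2<\nu\le4$, although these kernels are not positive definite even on the line.

\paragraph{Power exponential kernels.}
Every exponent strictly between $1$ and $2$ already occurs in this one family.

\begin{corollary}
For $\nu>2$ and $\log^2(1/\eps)\le d\le1/\eps^2$, the kernel $\exp(-\|x-y\|^\nu)$ has $\size_K(\eps,d)=d^{1-E/2}/\eps^{E+o(1)}$ as $\eps\to0$, where $E=E(\pi/\nu)$. This exponent increases continuously from $1$ to $2$ as $\nu$ goes from $2$ to $\infty$.
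\end{corollary}

When $\eps\sqrt d$ is not small, the lower bound follows by reducing $d$ by a constant factor. For $\nu=4$, inequality \eqref{eq:Ebounds} gives $E(\pi/4)\le4-2\sqrt2<1.18$. The $2\times2$ example in Lemma~\ref{lem:Ebounds} with $t=0.6$ has singular values larger than $0.809$ and $0.242$. Since $0.809^{1.1}+0.242^{1.1}>1$, we also have $E(\pi/4)>1.10$. The kernels $1/(1+\rho^8)$ and $e^{-\rho}\cos((1+\sqrt2)\rho)$ have angle $\pi/4$ as well. Despite their different shapes and tails, they have exactly the same exponent as $\exp(-\rho^4)$.

\paragraph{Compactly supported kernels and the sinc kernel.}
A nonzero profile of compact support has no holomorphic extension to a sector, however smooth it is. The sinc profile is entire, but it is unbounded on every sector. In both cases the exponent is $2$, and this does not require polynomially many dimensions.

\begin{corollary}
For the triangle, Epanechnikov and sinc kernels, $\size_K(\eps,d)=O(\eps^{-2}\log^8(1/\eps))$ in every dimension. For each $\delta>0$ there is $C$ such that $\size_K(\eps,d)=\Omega(\eps^{-2+\delta})$ whenever $d\ge C\log(1/\eps)$.
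\end{corollary}

By contrast, the sinc kernel has near-linear coresets for $d\le3$, where it is positive definite~\cite{PT}.

\section{Conclusion}

In high dimension, the coreset exponents of a regular radial kernel are determined by its angle. The size is $d^{1-E/2}/\eps^{E}$ with $E=E(\omega_K)$, in the sense of Theorem~\ref{thm:main}. The rate $\sqrt d/\eps$ of positive definite kernels and the rate $1/\eps^2$ of sampling are the two ends of this family.

Three questions remain. The first is to evaluate $E(\omega)$ for $0<\omega<\pi/2$, which is now a question about the single inequality in \eqref{eq:E}. The second is to reach this exponent in polynomial time, since Proposition~\ref{prop:alg} only approaches $2\pi/(\pi+2\omega_K)$. The third is to find the exact exponents on a sphere of fixed radius. Our lower bound rescales distances freely, which is not possible there, so the answer may depend on more than an angle.

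\begin{thebibliography}{99}\small

\bibitem{Bak} D.~Bakry. Sur l'interpolation complexe des semigroupes de diffusion. In \emph{S\'eminaire de Probabilit\'es XXIII}, 1989.

\bibitem{Ban98} W.~Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures \& Algorithms} 12, 1998.

\bibitem{BDGL} N.~Bansal, D.~Dadush, S.~Garg, and S.~Lovett. The Gram--Schmidt walk: a cure for the Banaszczyk blues. In \emph{STOC}, 2018.

\bibitem{BR} R.~Bozzai and T.~Rothvoss. Stronger coreset bounds for kernel density estimators via chaining. arXiv:2310.08548, 2023.

\bibitem{CDMY} M.~Cowling, I.~Doust, A.~McIntosh, and A.~Yagi. Banach space operators with a bounded $H^\infty$ functional calculus. \emph{J. Austral. Math. Soc. Ser. A} 60, 1996.

\bibitem{HMM} W.~Hebisch, G.~Mauceri, and S.~Meda. Holomorphy of spectral multipliers of the Ornstein--Uhlenbeck operator. \emph{J. Funct. Anal.} 210, 2004.

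\bibitem{JKPV} S.~Joshi, R.~V. Kommaraju, J.~M. Phillips, and S.~Venkatasubramanian. Comparing distributions and shapes using the kernel distance. In \emph{SoCG}, 2011.

\bibitem{KL} Z.~Karnin and E.~Liberty. Discrepancy, coresets, and sketches in machine learning. In \emph{COLT}, 2019.

\bibitem{Kri} C.~Kriegler. Analyticity angle for non-commutative diffusion semigroups. \emph{J. London Math. Soc.} 83, 2011.

\bibitem{LSS} T.~Lee, A.~Shraibman, and R.~\v Spalek. A direct product theorem for discrepancy. In \emph{CCC}, 2008.

\bibitem{LMST} D.~Lopez-Paz, K.~Muandet, B.~Sch\"olkopf, and I.~Tolstikhin. Towards a learning theory of cause-effect inference. In \emph{ICML}, 2015.

\bibitem{LSV} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7, 1986.

\bibitem{MNT} J.~Matou\v sek, A.~Nikolov, and K.~Talwar. Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.}, 2020.

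\bibitem{Pau} V.~Paulsen. \emph{Completely Bounded Maps and Operator Algebras}. Cambridge University Press, 2002.

\bibitem{Phi13} J.~M. Phillips. $\eps$-samples for kernels. In \emph{SODA}, 2013.

\bibitem{PT} J.~M. Phillips and W.~M. Tai. Near-optimal coresets of kernel density estimates. \emph{Discrete Comput. Geom.} 63, 2020. arXiv:1802.01751.

\bibitem{Sch38} I.~J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 1938.

\bibitem{SX} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365, 2021.

\bibitem{Sil86} B.~W. Silverman. \emph{Density Estimation for Statistics and Data Analysis}. Chapman \& Hall, 1986.

\bibitem{Simon} B.~Simon. \emph{Trace Ideals and Their Applications}, second edition. AMS, 2005.

\bibitem{Tai} W.~M. Tai. Optimal coreset for Gaussian kernel density estimation. In \emph{SoCG}, 2022.

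\bibitem{Zha} T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.} 2, 2002.

\end{thebibliography}

\end{document}
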